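# A Sharp Horizon for Approximate Constraint Learning in Wide Networks with a Random Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi and Tan gave conditions under which a network with real-analytic activation almost surely fails to learn a pointwise constraint exactly. They asked whether it can learn the constraint approximately. We answer this for networks on a sphere $S^n$ of fixed dimension with one frozen Gaussian hidden layer of width $h$. The readout starts from a Gaussian initialization and is trained by gradient flow on $m$ random inputs from an open region $D$. Suppose the derivative of the activation is meromorphic, has its nearest pole at distance $\tau$ from the real axis, and is bounded on narrower strips, as for tanh, sigmoid, softplus, Swish and Mish. As $h\to\infty$, an affine constraint obeyed by the labels is learned up to distance

$$R=\lim \frac{2\tau}{\pi n}\,\frac{\log m}{\sqrt{2\log h}}$$

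from $D$, and no further. Inside this horizon, the violation is smaller than every power of $1/h$. Outside it, the variance of the output stays bounded away from zero, whatever the labels. Exact GELU has no horizon: it learns affine constraints on the whole sphere, at a rate independent of the width. If all layers of a network of fixed depth are trained and the width tends to infinity first, in the neural tangent parameterization, the horizon is zero for the first class of activations and remains infinite for GELU.

**Keywords:** neural networks; approximate constraint satisfaction; identity theorem; random features; analytic continuation; sharp threshold

**MSC:** 68T07; 30B40; 41A17

## 1. Introduction

When the labels of a regression problem obey a conservation law, a network that fits them obeys the law at the training inputs. If the activation is real-analytic, the network's values on any open set determine its values everywhere. Does a law learned on one region then spread to the rest of the input space?

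Qi & Tan [1] showed that it does not spread exactly. They assume that the interpolating parameters form a connected regular level set and that the network can fit one additional point. The parameters satisfying the constraint everywhere then have measure zero in this set, and gradient flow, assumed to converge, almost surely avoids them. This says nothing about the size of the violation. Whether training reaches $\|g\circ f_\theta\|_\infty<\epsilon$ is left open in [1] (Sections 5.2 and 5.3.3).

We solve this problem, with a sharp constant, for one frozen Gaussian hidden layer of width $h$ on the sphere $S^n$. Let $m$ inputs be drawn from an open region $D$, and let the labels satisfy an affine constraint such as $\sum_j y^j=1$. Suppose the activation has *pole height* $\tau$ (Definition 1). For fixed $n$ and $h\to\infty$, the number of samples needed to learn the constraint at distance $r>0$ from $D$ is

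$$m=\exp\Big((1+o(1))\,\frac{\pi n r}{2\tau}\sqrt{2\log h}\Big). \tag{1}$$

Equivalently, a given sample carries the constraint out to a definite distance, which we call the *constraint horizon*. Beyond the horizon, exact unlearnability strengthens to a violation of constant size. Within it, the violation is smaller than every power of $1/h$, so no such strengthening is possible. In particular, wider networks need more data to extrapolate the constraint.

The threshold is set by the largest hidden weights, which have norm about $\sqrt{2\log h}$. The network is holomorphic in a strip of half-width about $\tau/\sqrt{2\log h}$, and smallness propagates along this strip at a known rate. The main work is the converse. We show that the few neurons with nearly maximal weights are numerous and expressive enough to realize the worst case of analytic continuation.

We prove three things:

1. The threshold (1) holds (Theorem 2 and Corollary 1).
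2. For exact GELU, the sample size needed is independent of the width (Theorem 3).
3. The two classes of activations also separate when all layers are trained, at any fixed depth, in the infinite-width neural tangent limit (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the statements and proofs, and Section 5 discusses their scope.

## 2. Related Work

Beucler et al. [2] compared unconstrained, penalized and architecturally constrained networks experimentally. Qi & Tan [1] explained the failure of exact satisfaction through the identity theorem. Our result determines when that failure has a non-negligible size.

Gradient flow on infinitely wide networks is kernel regression [3,4], and training only a Gaussian readout produces a sample from a Gaussian posterior [5]. The kernels involved have Hermite expansions [6]. Murray et al. [7] used these to bound the spectrum for tanh and Gaussian activations. Holzmüller & Schölpple [8] classified neural kernels by the smoothness of the activation, with GELU, Swish and tanh falling in the same class. Li, Mao & Xu [9] used the exponential decay of ultraspherical coefficients of analytic activations to obtain approximation rates. We need a lower bound on such coefficients that has the exact exponential rate and is uniform as the weights grow.

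Whether a Gaussian process is determined by its values on a region is a classical question [10]. In kernel methods it appears as the no-empty-ball property of Vazquez & Bect [11], which fails for the Gaussian kernel [12]. Karvonen & Oates [13] argue against analytic kernels and suggest avoiding analytic activations in deep kernel learning. Wang et al. [14] observed that finite random feature models lose predictive variance as data accumulate, and called this variance starvation. To our knowledge, no earlier result locates this loss as a function of width, sample size and distance. For our activations it occurs already at $m=h^{o(1)}$.

Several ingredients of the proof are borrowed.

- The passage from dense zeros to exponential smallness follows Madych & Nelson [15].
- The rate of analytic continuation along a strip is classical; see Trefethen [16].
- Compactly supported functions with nearly exponential Fourier decay go back to Ingham [17].
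- Controlling a random Gram matrix through a pointwise bound on the underlying function space follows Cohen, Davenport & Leviatan [18] and Bach [19].

## 3. Preliminaries

Throughout, $S=S^n\subset\mathbb R^{n+1}$ is the unit sphere, $n\ge1$ is fixed, and $d$ is geodesic distance. The letters $c,C$ denote positive constants that may change from line to line. They may depend on quantities fixed in the statement or proof at hand, but never on $h$ or $m$.

### 3.1. Activations and Classical Inequalities

**Definition 1.** *A real-analytic activation $\sigma$ has* pole height *$\tau\in(0,\infty)$ if $\sigma'$ extends to a meromorphic function on $\mathbb C$ that has a pole on the line $\operatorname{Im}z=\tau$ and is bounded on every strip $|\operatorname{Im}z|\le\tau'$ with $\tau'<\tau$. It is of* Gaussian type *if it is not affine and $\sup_{\mathbb R}|\sigma^{(j)}|\le C^j\sqrt{j!}$ for all $j\ge1$.*

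| Activation | Singularities | $\tau$ |
|---|---|---|
| tanh | $e^{2z}=-1$ | $\pi/2$ |
| Mish | $e^z=-1\pm i$ | $3\pi/4$ |
| tanh approximation of GELU | $\sqrt{2/\pi}\,(z+0.044715z^3)\in i\pi(\mathbb Z+\frac12)$ | $\approx2.75$ |
| sigmoid, softplus, Swish | $e^z=-1$ | $\pi$ |

Exact GELU and erf are of Gaussian type, because $\sigma'$ is bounded and the Fourier transform of $\sigma''$ is a polynomial times a Gaussian.

We use the following standard facts about a polynomial $q$ of degree at most $J$, where $J\ge1$.

- **Markov:** $\|q'\|_{[-1,1]}\le J^2\|q\|_{[-1,1]}$.
- **Bernstein:** $|q(\zeta)|\le\|q\|_{[-1,1]}\,e^{J|\operatorname{Im}\arcsin\zeta|}$ for complex $\zeta$.
- **Nikolskii:** $\sup_U|q|\le C_UJ^{N}\|q\|_{L^2(U)}$ on a convex body $U\subset\mathbb R^N$.

We also use the two-constants theorem [20]. If a holomorphic function is bounded by $M$ on a domain, and by $M\delta$ with $\delta\le1$ on a boundary set whose harmonic measure at $z$ is at least $\vartheta$, then it is bounded by $M\delta^{\vartheta}$ at $z$.

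**Theorem 1** (Madych & Nelson [15], Lemma 1)**.** *There is an integer $M_n$ with the following property. Divide a cube in $\mathbb R^n$ into $(M_n(J+1))^n$ equal subcubes, and let $Y$ contain one point from each. Then every polynomial $q$ of degree at most $J$ is bounded on the cube by $e^{2nM_n(J+1)}\max_Y|q|$.*

### 3.2. The Trained Readout

Consider the network

$$f(x)=A\Phi(x),\qquad \Phi(x)=\Big(1,\ \frac{\sigma(w_1\cdot x+b_1)}{\sqrt h},\ \dots,\ \frac{\sigma(w_h\cdot x+b_h)}{\sqrt h}\Big), \tag{2}$$

with $A\in\mathbb R^{k\times(h+1)}$. All entries of $w_j$, $b_j$ and the initial readout $A_0$ are independent standard Gaussians.

**Assumption 1** (Data)**.** *The inputs $x_1,\dots,x_m$ are independent. Their common density is fixed, vanishes outside a nonempty open set $D\subset S$, and lies between two positive constants on $D$. The labels $y_i\in\mathbb R^k$ are arbitrary. The data are independent of the initialization.*

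Call a set *$\delta$-dense* in a cap $D_0$ if every point of $D_0$ is within $\delta$ of it. For a fixed cap $D_0\subset D$ and $\delta\le1$, a union bound over a net gives

$$\Pr(\text{the inputs are not $\delta$-dense in }D_0)\le C\delta^{-n}e^{-cm\delta^n}. \tag{3}$$

We train $A$ by gradient flow on $\frac12\sum_i|f(x_i)-y_i|^2$. Let $P$ be the orthogonal projection onto $\{\Phi(x_1),\dots,\Phi(x_m)\}^\perp$. The flow is linear and converges to $A_0P+A_*$, where $A_*$ is the least-squares solution of minimal norm. Given the data and the hidden layer, the trained output $f_\infty(x)$ is therefore Gaussian with covariance $V_h(x)I_k$, where

$$V_h(x)=|P\Phi(x)|^2=\min_{\nu=\delta_x-\sum_i\beta_i\delta_{x_i}}\Big|\int\Phi\,d\nu\Big|^2=\max_{\substack{|u|\le1\\ u\cdot\Phi(x_i)=0\ \forall i}}(u\cdot\Phi(x))^2. \tag{4}$$

Now let $g(z)=\alpha\cdot z-\alpha_0$, with $\alpha\ne0$, be an affine constraint satisfied by all labels. Then $g\circ f=u\cdot\Phi$ with $u=A^\top\alpha-\alpha_0(1,0,\dots,0)$, and $\dot u=-\sum_i\Phi(x_i)\Phi(x_i)^\top u$. Hence

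$$g(f_\infty(x))=u_0\cdot P\Phi(x),\qquad |\alpha|^2V_h(x)\le\mathbb E_{A_0}\,g(f_\infty(x))^2\le(|\alpha|^2+\alpha_0^2)V_h(x). \tag{5}$$

Thus $V_h$ measures the violation, and it does not depend on the labels.

## 4. The Constraint Horizon

### 4.1. A Quantitative Identity Theorem

**Proposition 1.** *Let $D_0$ be a cap with center $x_*$, let $0<\eta\le1$, and let $F\in C^\infty(S)$. Suppose that on every unit-speed great circle through $x_*$, the function $F$ extends holomorphically to $|\operatorname{Im}t|<\eta$ and is bounded there by $B$. If the zeros of $F$ are $\delta$-dense in $D_0$, then for all $x\in S$,*

$$|F(x)|\le CB\exp\Big(-c\,\frac\eta\delta\,e^{-\pi d(x,x_*)/(2\eta)}\Big). \tag{6}$$

*The constants depend only on $n$ and the radius of $D_0$.*

**Proof.** Fix $\kappa>0$ smaller than both $e^{-2nM_n-1}$ and the radius of $D_0$. In normal coordinates at $x_*$, consider the cube $[-s,s]^n$ with $s=\kappa\eta/\sqrt n$. Put $J+1=\lfloor s/(2M_n\delta)\rfloor$. We claim that

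$$|F|\le2Be^{-(J+1)}\le2eB\,e^{-c\eta/\delta}\quad\text{on the cube.} \tag{7}$$

This is trivial if $J+1=0$. Otherwise, let $q$ be the Taylor polynomial of $F$ of degree $J$ at $x_*$. Cauchy's estimates along lines through the origin give $|F-q|\le B\kappa^{J+1}$ on the cube. The subcubes in Theorem 1 have side at least $4\delta$, and the coordinate map is 2-Lipschitz within distance 1 of $x_*$. Each subcube therefore contains a zero of $F$. At these zeros $|q|\le B\kappa^{J+1}$, so Theorem 1 gives (7).

Now restrict $F$ to a great circle through $x_*$ and $x$. The map $\zeta=\tanh(\pi t/(4\eta))$ sends the strip to the unit disc, and sends $[-s,s]$ to a segment independent of $\eta$. In the slit disc, the harmonic measure of this segment is bounded below on a fixed smaller disc containing it. Comparison with $\log(1/|\zeta|)$ on the remaining annulus shows that it is at least $c(1-|\zeta|)$ everywhere. For real $t$ we have $1-|\zeta|\ge e^{-\pi|t|/(2\eta)}$. The two-constants theorem and (7) now give (6). □

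### 4.2. What Neurons of Bounded Weight Can Detect

Let $\sigma$ have pole height $\tau$, and fix a pole $z_0$ of $\sigma'$ with $\operatorname{Im}z_0=\tau$. The poles are discrete, so we can fix a compact interval $I$ of positive length such that $2b-z_0$ is not a pole for any $b\in I$. For a finitely supported signed measure $\nu$ on $S$, write $\nu(p)=\int p\,d\nu$ and define

$$F_\nu(w,b)=\int\sigma(w\cdot z+b)\,d\nu(z),\qquad \mathcal B_W=\{|w|\le W\}\times I,\qquad\|\nu\|_W^2=\mathbb E\big[F_\nu(w,b)^2\,\mathbf 1_{\mathcal B_W}\big],$$

where $(w,b)$ is standard Gaussian.

**Lemma 1.** *For every $\tau_1>\tau$ there are constants $C$ and $W_0$ such that, for all $W\ge W_0$, all $\nu$, and all polynomials $p$ of degree at most $\ell$,*

$$|\nu(p)|\le C\exp\big(C\ell^{2/3}+\tau_1\ell/W\big)\,\sup_S|p|\;\|\nu\|_W. \tag{8}$$

**Proof.** Let $Y_{\ell i}$, $1\le i\le N_\ell$, be orthonormal spherical harmonics of degree $\ell$. Let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$, and let $\mu(t)\propto(1-t^2)^{(n-2)/2}$ be the probability density of one coordinate on $S$. Put

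$$s_\ell(\rho,b)=\int_{-1}^1\sigma(\rho t+b)P_\ell(t)\mu(t)\,dt,\qquad\lambda_\ell=\mathbb E\big[s_\ell(|w|,b)^2\,\mathbf 1_{\mathcal B_W}\big].$$

The Funk–Hecke formula [21] gives $\|\nu\|_W^2=\sum_\ell\lambda_\ell\sum_i\nu(Y_{\ell i})^2$. By Cauchy–Schwarz, it suffices to prove

$$\lambda_\ell\ge c\exp\big(-C\ell^{2/3}-2\tau_1\ell/W\big)\quad\text{for all }\ell\ge0. \tag{9}$$

*Step 1: $\lambda_{\ell+1}\le\lambda_{\ell-1}$ for $\ell\ge1$.* Write $e_\ell=2\ell+n-1$. We use the identities

$$e_\ell\,tP_\ell=(\ell+n-1)P_{\ell+1}+\ell P_{\ell-1},\qquad e_\ell P_\ell\,\mu=\big[(P_{\ell+1}-P_{\ell-1})\mu\big]'.$$

Fix $b$, and define $\tilde s(\rho)$ like $s_\ell(\rho,b)$, with an antiderivative of $\sigma$ in place of $\sigma$. Differentiating under the integral and integrating by parts give, respectively,

$$e_\ell\tilde s'=(\ell+n-1)s_{\ell+1}+\ell s_{\ell-1},\qquad e_\ell\tilde s=\rho(s_{\ell-1}-s_{\ell+1}).$$

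Hence $s_{\ell-1}+s_{\ell+1}=2\tilde s'+(n-1)\tilde s/\rho$, and

$$\rho^n\big(s_{\ell-1}^2-s_{\ell+1}^2\big)=e_\ell\big(\rho^{n-1}\tilde s^2\big)'.$$

The density of $|w|$ is proportional to $\rho^ne^{-\rho^2/2}$. Since $\tilde s(0)=0$,

$$\int_0^W\big(\rho^{n-1}\tilde s^2\big)'e^{-\rho^2/2}\,d\rho=W^{n-1}\tilde s(W)^2e^{-W^2/2}+\int_0^W\rho^n\tilde s^2e^{-\rho^2/2}\,d\rho\ge0.$$

Integrating over $b\in I$ proves the claim.

*Step 2: the pole forces a large tail.* Fix $\tau_2\in(\tau,\tau_1)$. We show that there is $\rho_*$ such that, for $b\in I$ and $\rho_*\le\rho\le\ell^{1/3}$,

$$E:=\Big(\sum_{j\ge\ell,\ j\equiv\ell\ (2)}N_j\,s_j(\rho,b)^2\Big)^{1/2}\ge\ell^{-C}e^{-\tau_2\ell/\rho}. \tag{10}$$

We may assume $E\le1$. Choose $\kappa\in(0,1)$ with $\tau(1+\kappa)(1-\kappa)^{-2}\le\tau_2$. Choose $T$ so large that, in the upper half-disc of radius $T$, the diameter has harmonic measure at least $1-\kappa$ at every point $z_0-b$ with $b\in I$.

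Let $\sigma_*(z)=\frac12\big(\sigma(b+z)+(-1)^\ell\sigma(b-z)\big)$. Then $\sigma_*(\rho t)=\sum_{j\equiv\ell\,(2)}N_js_jP_j(t)$. Let $q$ be the part of this sum with $j<\ell$, and put

$$G(z)=\sigma_*(z)-q(z/\rho).$$

By Parseval's identity, $E^2=\int G(\rho t)^2\mu(t)\,dt$. For $\rho\ge2T$ this gives $\|G\|_{L^2[-T,T]}\le C\sqrt\rho\,E$.

Since $|s_j|\le C\rho$, we have $\|q\|_{[-1,1]}\le\ell^C$. By Markov's inequality, every fixed Sobolev norm of $G$ on $[-T,T]$ is at most $\ell^C$. For a fixed $J\ge2/\kappa$, Sobolev interpolation yields

$$\sup_{[-T,T]}|G'|\le C\|G\|_{H^2}\le C\|G\|_{L^2}^{1-\kappa}\|G\|_{H^J}^{\kappa}\le\ell^CE^{1-\kappa}. \tag{11}$$

Put $\xi=(1+\kappa)\ell/\rho$. For $|\zeta|<1$ we have $|\operatorname{Im}\arcsin\zeta|\le|\operatorname{Im}\zeta|/\sqrt{1-|\zeta|^2}$. If $\rho_*$ is large, Bernstein's inequality therefore gives $|q'(z/\rho)|\le\ell^Ce^{\xi|\operatorname{Im}z|}$ for $|z|\le T$.

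Let $\Pi$ be the monic polynomial whose zeros are the poles of $\sigma'$ in the disc $|z|\le T+\max_I|b|$, with multiplicity. The function

$$\Psi(z)=\Pi(b+z)\,\Pi(b-z)\,G'(z)\,e^{i\xi z}$$

is holomorphic on the closed upper half-disc and bounded there by $\ell^C$. By (11), it is bounded by $\ell^CE^{1-\kappa}$ on the diameter. The two-constants theorem gives $|\Psi(z_0-b)|\le\ell^CE^{(1-\kappa)^2}$.

At $z=z_0-b$, only the term of $G'$ with a pole contributes to $\Psi$. By the choice of $I$,

$$|\Psi(z_0-b)|=\tfrac12\,|(\Pi\sigma')(z_0)|\;|\Pi(2b-z_0)|\;e^{-\xi\tau}\ge ce^{-\xi\tau}.$$

Comparing the two estimates proves (10).

*Step 3: from the tail to one eigenvalue.* The function $\sigma_*(\rho t)$ is holomorphic and bounded by $C\rho$ in the ellipse with foci $\pm1$ and semi-minor axis $\tau/(2\rho)$. Its Chebyshev series, truncated at degree $\ell^2$, approximates it within $C\rho^2e^{-c\ell^2/\rho}$. For large $\ell$ this is negligible compared with (10). The terms with $j\le\ell^2$ thus contribute at least half of $E^2$.

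Let $\rho_0=\min(\ell^{1/3},W)$. For large $\ell$ and $W$ we have $\rho_0-1\ge\rho_*$ and $\tau_2/(\rho_0-1)\le\tau_1/\rho_0$. Integrating over $|w|\in[\rho_0-1,\rho_0]$ and $b\in I$, and using Step 1, we obtain

$$C\ell^{2n}\lambda_\ell\ \ge\sum_{\ell\le j\le\ell^2,\ j\equiv\ell\ (2)}N_j\lambda_j\ \ge\ c\,e^{-\rho_0^2/2}\,\ell^{-C}e^{-2\tau_1\ell/\rho_0}.$$

Since $\rho_0^2\le\ell^{2/3}$ and $\ell/\rho_0\le\ell^{2/3}+\ell/W$, this proves (9) for $\ell\ge\ell_0$, with $\ell_0$ independent of $W$. Step 1 extends it to $\ell<\ell_0$. □

### 4.3. The Sharp Threshold

**Theorem 2** (Main Theorem)**.** *Consider the network (2) with trained readout. Let $\sigma$ have pole height $\tau$, and let Assumption 1 hold. Let $h\to\infty$, with $m=m(h)$ satisfying*

$$\frac{2\tau}{\pi n}\,\frac{\log m}{\sqrt{2\log h}}\longrightarrow R\in[0,\infty].$$

*(a) If $0\le r<R$, there is $c>0$ such that, with probability tending to one,*

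$$\sup_{d(x,D)\le r}V_h(x)\le\exp\big(-e^{c\sqrt{\log h}}\big).$$

*(b) If $r>R$, there is $v>0$, depending only on $\sigma,n,r,R$, such that $\Pr(V_h(x)\ge v)\to1$ for every $x$ with $d(x,D)\ge r$.*

Throughout the proof, write $\omega=\sqrt{2\log h}$.

#### 4.3.1. Inside the Horizon

Fix $r'\in(r,R)$ and $\kappa\in(0,\frac12)$ with $r'/(1-2\kappa)<(1-\kappa)R$. By compactness, there are finitely many caps contained in $D$ such that every $x$ with $d(x,D)\le r$ is within $r'$ of one of their centers. With probability tending to one, two events hold:

- by (3), the inputs are $\delta$-dense in each of these caps, with $\delta=m^{-(1-\kappa)/n}$;
- by the Gaussian tail bound, $\max_j|(w_j,b_j)|\le(1+\kappa)\omega$.

Put $\eta=(1-2\kappa)\tau/\omega$. Along a complexified great circle $x(t)$ with $|\operatorname{Im}t|<\eta$, we have, for large $h$,

$$|\operatorname{Im}(w_j\cdot x(t)+b_j)|\le|w_j|\sinh\eta\le(1-\kappa/2)\tau.$$

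The activation is holomorphic and grows at most linearly on this strip. Every function $u\cdot\Phi$ in the maximum in (4) therefore satisfies the hypotheses of Proposition 1 with $B=C\omega$. By the choice of $\kappa$,

$$\frac\eta\delta\,e^{-\pi r'/(2\eta)}=\eta\exp\Big(\frac{(1-\kappa)\log m}{n}-\frac{\pi\omega}{2\tau}\cdot\frac{r'}{1-2\kappa}\Big)\ge e^{c\omega}$$

for large $h$. Substituting in (6) proves (a).

#### 4.3.2. Separating the Sample Points

We turn to (b). Adding samples can only decrease $V_h$. We may therefore replace $m$ by $\max(m,\lceil\log h\rceil)$, which leaves $R$ unchanged and ensures $m\to\infty$. Choose $\kappa\in(0,1)$ with

$$\frac{(1-\kappa)^2}{1+\kappa}\,(r-\kappa)>R. \tag{12}$$

We apply Lemma 1 with $\tau_1=(1+\kappa)\tau$ and $W=(1-\kappa)\omega$.

Let $Y=\{x,x_1,\dots,x_m\}$. With probability tending to one, distinct points of $Y$ are at least $m^{-3}$ apart, and each has at most $\log m$ others within distance $m^{-1/n}$. Indeed, the two failure probabilities are at most $Cm^{2-3n}$ and $m(C/\log m)^{\log m}$. Condition on such inputs.

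Let $J=\lceil2\pi m^{1/n}\rceil$, and define the Fejér polynomial $\varphi$, of degree $J-1$, by

$$\varphi(\cos\theta)=\Big(\frac{\sin(J\theta/2)}{J\sin(\theta/2)}\Big)^2.$$

It equals 1 at $\theta=0$, is at most 1 everywhere, and is at most $1/4$ for $m^{-1/n}\le\theta\le\pi$. For $y\in Y$, put

$$p_y(z)=\varphi(z\cdot y)^{\lceil\log^3m\rceil}\prod_{\substack{y'\in Y\\0<d(y,y')<m^{-1/n}}}\frac{1-z\cdot y'}{1-y\cdot y'}.$$

The product is bounded on $S$ by $(\pi^2m^6)^{\log m}$. For large $m$, it follows that $p_y(y)=1$ and $|p_y|\le1/(2m+2)$ on $Y\setminus\{y\}$.

Let $\nu$ be supported on $Y$, with total variation $\|\nu\|_1$. Then $|\nu(\{y\})|\le|\nu(p_y)|+\|\nu\|_1/(2m+2)$. Summing over $y$ and applying (8) gives

$$\|\nu\|_1\le2\sum_y|\nu(p_y)|\le e^Q\|\nu\|_W,\qquad Q=Cm^{1/n}\log^3m. \tag{13}$$

Note that

$$\log Q=(R+o(1))\,\frac{\pi\omega}{2\tau}. \tag{14}$$

In particular, both $Q$ and $m$ are $h^{o(1)}$.

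#### 4.3.3. A Test Function That the Data Cannot See

Let $\chi_1$ be the probability density proportional to $\exp(-(\kappa^2-t^2)^{-3})$ on $(-\kappa,\kappa)$ and zero elsewhere. It is a Gevrey function of order $4/3$, so $|\hat\chi_1(\ell)|\le Ce^{-c|\ell|^{3/4}}$. Let $\chi_2$ be the probability density proportional to $\exp(-\cosh\gamma t)$, where

$$\gamma=\frac{(1-\kappa)\pi W}{2\tau_1}=\frac{(1-\kappa)^2}{1+\kappa}\cdot\frac{\pi\omega}{2\tau}.$$

Shifting the Fourier integral to $|\operatorname{Im}\gamma t|=(1-\kappa)\pi/2$ gives $|\hat\chi_2(\ell)|\le Ce^{-\tau_1|\ell|/W}$. The two densities thus compensate for the two terms in the exponent of (8).

Let $\chi$ be the $2\pi$-periodization of $\chi_1*\chi_2$, and define

$$H(z)=\chi(d(x,z))=\frac1{2\pi}\sum_{\ell\in\mathbb Z}\hat\chi_1(\ell)\,\hat\chi_2(\ell)\cos\big(\ell\,d(x,z)\big).$$

The function $\cos(\ell\,d(x,z))$ is a Chebyshev polynomial in $x\cdot z$, of degree $|\ell|$ and bounded by 1. Lemma 1 gives

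$$|\nu(H)|\le C\sum_{\ell\ge0}e^{C\ell^{2/3}-c\ell^{3/4}}\|\nu\|_W\le C\|\nu\|_W. \tag{15}$$

Since $\gamma\to\infty$, we have $H(x)\ge\chi_1(0)/2$ for large $h$. Every training input is at distance at least $r$ from $x$, so

$$0\le H(x_i)\le\|\chi_1\|_\infty\int_{|t|\ge r-\kappa}\chi_2\le C\exp\big(-\tfrac14e^{\gamma(r-\kappa)}\big).$$

By (12) and (14), the right side is at most $e^{-Q}$ for large $h$. Together with (13) and (15), this shows that every $\nu$ supported on $Y$ satisfies

$$\tfrac12\chi_1(0)\,|\nu(\{x\})|\le|\nu(H)|+e^{-Q}\|\nu\|_1\le C\|\nu\|_W. \tag{16}$$

The constant depends only on $\sigma$, $n$ and $\kappa$.

#### 4.3.4. Passing to Finitely Many Neurons

It remains to replace the expectation in $\|\nu\|_W$ by the average over the $h$ neurons. We first show that, for $\nu$ supported on $Y$ and large $h$,

$$\sup_{\mathcal B_W}F_\nu^2\le h^{1-\kappa/2}\|\nu\|_W^2. \tag{17}$$

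Every point of $\mathcal B_W$ lies in a translate $U\subset\mathcal B_W$ of a fixed small product of a ball and an interval. Cauchy's estimates give $\sup_{\mathbb R}|\sigma^{(j)}|\le C^jj!$ for $j\ge1$. If $U$ is small enough, a Taylor polynomial of degree $\lceil Q\rceil$ therefore approximates $F_\nu$ on $U$ within $e^{-Q}\|\nu\|_1\le\|\nu\|_W$.

The Gaussian density on $\mathcal B_W$ is at least $ce^{-W^2/2}\ge ch^{-1+\kappa}$, so $\int_UF_\nu^2\le Ch^{1-\kappa}\|\nu\|_W^2$. Nikolskii's inequality for the Taylor polynomial then gives

$$\sup_UF_\nu^2\le CQ^{2n+4}h^{1-\kappa}\|\nu\|_W^2.$$

Since $Q=h^{o(1)}$, this proves (17).

By (13), $\|\cdot\|_W$ is a Euclidean norm on the measures supported on $Y$. Take an orthonormal basis $\nu_0,\dots,\nu_m$ and set

$$X_j=\mathbf 1_{\mathcal B_W}(w_j,b_j)\,\big(F_{\nu_i}(w_j,b_j)\big)_{i=0}^m.$$

These vectors are independent and satisfy $\mathbb EX_jX_j^\top=\mathrm{Id}$. By (17), $|X_j|^2\le h^{1-\kappa/2}$. Hence

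$$\mathbb E\,\Big\|\frac1h\sum_jX_jX_j^\top-\mathrm{Id}\Big\|_F^2\le\frac{\mathbb E|X_1|^4}{h}\le(m+1)h^{-\kappa/2}\longrightarrow0.$$

With probability tending to one, all $\nu$ supported on $Y$ thus satisfy

$$\Big|\int\Phi\,d\nu\Big|^2\ge\frac1h\sum_jF_\nu(w_j,b_j)^2\ge\frac12\|\nu\|_W^2.$$

The measures in (4) have $\nu(\{x\})=1$, so (16) gives $V_h(x)\ge v$. This proves (b) and completes the proof of Theorem 2. □

**Corollary 1** (Approximate Constraint Learning)**.** *Assume the hypotheses of Theorem 2.*

*(a) Let $g$ be an affine constraint satisfied by the labels, let $0\le r<R$, and let $N>0$. With probability tending to one, $\sup_{d(x,D)\le r}|g(f_\infty(x))|\le h^{-N}$.*

*(b) Let $d(x,D)>R$, and let the labels be arbitrary. For every nonconstant affine $g$, there is $C$ such that for all $\epsilon>0$,*

$$\limsup_{h\to\infty}\Pr\big(|g(f_\infty(x))|\le\epsilon\big)\le C\epsilon.$$

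*For every real-analytic $g\not\equiv0$ on $\mathbb R^k$ and every $B<\infty$,*

$$\lim_{\epsilon\to0}\ \limsup_{h\to\infty}\ \Pr\big(|g(f_\infty(x))|\le\epsilon,\ |f_\infty(x)|\le B\big)=0.$$

**Proof.** By (5), $|g(f_\infty(x))|\le|u_0|V_h(x)^{1/2}$, and $|u_0|\le h$ with probability tending to one. This gives (a).

On the event $V_h(x)\ge v$, an affine $g(f_\infty(x))$ is conditionally Gaussian with variance at least $|\alpha|^2v$. This gives the first claim in (b). On the same event, $f_\infty(x)$ has conditional density at most $(2\pi v)^{-k/2}$. The volume of $\{|z|\le B:\ |g(z)|\le\epsilon\}$ tends to zero with $\epsilon$, because the zero set of $g$ is null. This gives the second claim. □

**Remark 1.** Suppose $D$ is not dense in $S$. Taking $r=\max_xd(x,D)$ in (1) gives the threshold for $\|g\circ f_\infty\|_\infty\to0$ in probability, for affine $g$ satisfied by the labels. This is the quantity asked about in [1].

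**Remark 2.** For finite $R$, exact unlearnability persists inside the horizon. By Lemma 1, the functions $(w,b)\mapsto\sigma(w\cdot z+b)$ for distinct points $z$ are linearly independent. Since $m<h$, a suitable minor of $(\Phi(x),\Phi(x_1),\dots,\Phi(x_m))$ is then a nonzero analytic function of the hidden parameters. Almost surely, the trained network interpolates the data and violates the constraint at a given test point $x$.

### 4.4. Extension to GELU and to Training All Layers

Consider now $L\ge1$ hidden layers of width $h$:

$$z^1=W^1x+b^1,\qquad z^{l+1}=h^{-1/2}W^{l+1}\sigma(z^l)+b^{l+1},\qquad f=z^{L+1}.$$

All parameters start as independent standard Gaussians, and all are trained by gradient flow. Define $K_0=\Theta_0=1+x\cdot x'$ and

$$K_{l+1}=1+\mathbb E[\sigma(Z(x))\sigma(Z(x'))],\qquad\Theta_{l+1}=K_{l+1}+\Theta_l\,\mathbb E[\sigma'(Z(x))\sigma'(Z(x'))],$$

where $Z$ is a centered Gaussian process with covariance $K_l$. For a kernel $K$, write $\|\nu\|_K^2=\iint K\,d\nu\,d\nu$.

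The Hermite expansion [6] expresses $K_{l+1}-1$ as a power series in $K_l$ with nonnegative coefficients. Infinitely many are positive, because the activations in Definition 1 are not polynomials. Since $K_l-1$ is positive semidefinite, the Schur product theorem gives $K_l^j\succeq K_l$ for $j\ge1$. Therefore

$$\Theta_L\succeq K_L\succeq cK_1. \tag{18}$$

On distinct inputs, the Gram matrix of $(K_0/2)^j$ tends to the identity as $j\to\infty$. The Gram matrices of $K_1$ and $\Theta_L$ are thus invertible.

We use the following result of Lee et al. [4] (Theorem 2.2 and Corollary 1), with the first-layer scale absorbed in the input as in [8]. Suppose $\sigma'$ is bounded and Lipschitz, and the Gram matrix of $\Theta_L$ on a fixed training set is invertible. As $h\to\infty$ and then $t\to\infty$, the output $f_t(x)$ converges in law to

$$Z(x)+\sum_i\beta_i\big(y_i-Z(x_i)\big).$$

Here $Z$ has independent centered Gaussian coordinates with covariance $K_L$, and $\nu=\delta_x-\sum_i\beta_i\delta_{x_i}$ minimizes $\|\nu\|_{\Theta_L}$.

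The limit has covariance $V_\infty(x)I_k$, where $V_\infty(x)=\|\nu\|_{K_L}^2$. For an affine constraint satisfied by the labels, its violation is $\nu(\alpha\cdot Z)-\alpha_0\nu(1)$. Since $\nu(1)^2\le\|\nu\|_{K_L}^2$, the moment bounds in (5) hold with $V_\infty$ in place of $V_h$.

**Theorem 3.** *Fix the depth $L\ge1$.*

*(a) Let $\sigma$ be of Gaussian type, and let Assumption 1 hold. For all $x\in S$ and all $h,m\ge1$, both $\mathbb EV_h(x)$ and $\mathbb EV_\infty(x)$ are at most $C\exp(-cm^{1/(n+1)})$.*

*(b) Let $\sigma$ have a pole height. For every $r>0$ there is $v>0$ such that $V_\infty(x)\ge v$ for every finite set of distinct training inputs, of any size, at distance at least $r$ from $x$.*

**Proof.** (a) Let $Z,Z'$ be centered Gaussians with variance $q$ and correlation $\varrho$. Then $\mathbb E[\sigma(Z)\sigma(Z')]$ is a power series in $\varrho$ with nonnegative coefficients. For $j\ge1$, its $j$-th derivative at $\varrho=1$ is $q^j\mathbb E[\sigma^{(j)}(Z)^2]\le C^jj!$. Its radius of convergence therefore exceeds 1. The same holds with $\sigma'$ in place of $\sigma$.

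By induction on $l$, each of $K_1$ and $\Theta_L$ has the form $\sum_jc_j(x\cdot x')^j$, with $c_j\ge0$ and $\sum_jc_jt_0^j<\infty$ for some $t_0>1$. A function in the unit ball of the associated reproducing kernel Hilbert space can be written as

$$F(z)=\sum_j\sqrt{c_j}\,\langle T_j,z^{\otimes j}\rangle,\qquad\sum_j|T_j|^2\le1.$$

It is holomorphic and uniformly bounded on the complex ball $|z|^2<t_0$. Proposition 1 thus applies with fixed $\eta$ and $B$.

Let $K$ be either kernel, and suppose the inputs are $\delta$-dense in a fixed cap in $D$. The duality in (4), which holds in any Hilbert space, gives $\min_\nu\|\nu\|_K^2\le Ce^{-c/\delta}$ at every $x$. For arbitrary inputs, this minimum is at most $K(x,x)$. Taking $\delta=m^{-1/(n+1)}$ in (3) bounds its expectation by $C\exp(-cm^{1/(n+1)})$.

Finally, $V_\infty(x)\le\min_\nu\|\nu\|_{\Theta_L}^2$ by (18). Exchanging the minimum in (4) with the expectation over the hidden layer gives $\mathbb E_{w,b}V_h(x)\le\min_\nu\|\nu\|_{K_1}^2$.

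(b) By (18), $\|\nu\|_W\le C\|\nu\|_{K_L}$ for every $W$. Letting $W\to\infty$ in (8) gives

$$|\nu(p)|\le Ce^{C\ell^{2/3}}\sup_S|p|\,\|\nu\|_{K_L}.$$

Take $H(z)=\chi_1(d(x,z))$, with $\chi_1$ as in Section 4.3.3 and $\kappa=\min(r,1)$. It vanishes at all training inputs. As in (15), $\chi_1(0)=\nu(H)\le C\|\nu\|_{K_L}=CV_\infty(x)^{1/2}$. □

## 5. Discussion

### 5.1. How Far Constraint Unlearnability Extends

The theorem of [1] applies equally to all real-analytic activations, but no approximate version can. GELU and its tanh approximation are almost indistinguishable on the real line, yet they fall on opposite sides of Theorem 3. For approximate satisfaction away from the data, the complex singularities of the activation matter, and so does the width.

The identity theorem also fails to be uniform in the width. Every finite tanh network is determined by its values on $D$, but the number of samples needed to exploit this diverges according to (1).

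### 5.2. Limitations

**Training of the hidden layer.** The finite-width threshold is proved for one frozen hidden layer. The argument for Theorem 2(a) uses only the size of the hidden parameters, so it applies to any hidden layer with $\max_j|(w_j,b_j)|\le(1+o(1))\sqrt{2\log h}$. The lower bound for training all layers is proved only in the infinite-width neural tangent limit. We do not treat feature learning.

**Input space.** The inputs lie on a sphere of fixed dimension. This covers domains in $\mathbb R^n$ after the analytic normalization $x\mapsto(x,1)/\sqrt{1+|x|^2}$, but not unnormalized inputs.

**Type of constraint.** The lower bounds cover all real-analytic constraints, in the sense of Corollary 1(b). The matching upper bounds concern affine constraints.

**Asymptotics.** We do not decide the critical case $r=R$. The relevant large parameter is $\sqrt{\log h}$, so we make no numerical prediction at practical widths.

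## 6. Conclusions

For a wide network on the sphere with a frozen Gaussian hidden layer and an activation of pole height $\tau$, an affine constraint spreads from the training region to distance $2\tau\log m/(\pi n\sqrt{2\log h})$, asymptotically, and stops there. Beyond this distance, the measure-zero obstruction of Qi and Tan becomes a violation of constant size. Within it, the violation is smaller than every power of $1/h$. Exact GELU has no such limit.

The main open question is whether the horizon survives when the hidden layer is trained at finite width. It is determined by the few neurons with the largest weights, so an answer requires following those neurons through training.
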